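# Deep facet-defining split cuts: nonconvergence and undecidability with two binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study cutting-plane methods in exact arithmetic whose cuts are facet-defining, or deepest, for a split polyhedron of the current relaxation. Each cut must reach a fixed fraction θ of the best depth offered by a variable disjunction. We prove that no such method converges on all mixed 0-1 programs, and that its convergence is undecidable in a fixed dimension. Given θ > 0 and an ℓp norm, we turn a counter machine and its input into a feasible bounded program with two binary variables and optimal value 0. However the cuts are selected within this class, the values of the relaxations tend to 0 if the machine halts and to 1 if it does not. The same holds when deepest cuts are decomposed into facets, and when every round takes a deepest cut for each fractional variable.

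**Key-words:** integer programming, split cuts, deepest cut, facets, convergence, undecidability

## Introduction

A cutting-plane method for a mixed-integer program repeats three operations:

- a linear relaxation is solved;
- one or more disjunctions violated by its solution are chosen;
- some inequalities valid for these disjunctions are added.

Two criteria are commonly proposed for the last operation: a cut should be deep, and it should define a facet of the disjunctive hull. Cornuéjols and Lemaréchal [10] study both through the reverse polar. Cadoux [7] computes the deepest split cut and decomposes it, when possible, into facet-defining cuts. Facet separation is also the subject of [8], and cut selection is surveyed in [12]. We ask whether a method that keeps adding such cuts approaches the optimal value.

Split cuts as a family are strong enough. Their iterated closures may fail to reach the mixed-integer hull [9], but they converge to it [11, 16]. In the pure integer case polynomially many closures suffice [6]. For mixed 0-1 programs one convexification per binary variable gives the hull [2], and a lift-and-project algorithm with a special ordering of the cuts is finite [3].

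Two negative results are closest to ours. Owen and Mehrotra [16] give a planar example with general integer variables in which cuts from variable disjunctions stall at a wrong value; see also the account in [4]. Basu, Conforti, Di Summa and Jiang [5, Remark 19] show that their planar algorithm no longer terminates if it uses the strongest cut of each prescribed disjunction. In both examples the available disjunctions are restricted.

Here every split is available and there are only two integer variables, both binary. Fix θ > 0, and consider any method whose cuts are facet-defining or deepest for their split, with at least θ times the depth offered by the better variable disjunction. We construct programs, depending on θ and on the norm, on which **every** such method converges to a wrong value. We also prove that convergence is **undecidable** for each of these methods, with a fixed number of variables and constraints. Yet three suitable split cuts solve each of our programs. The simplex method is known to be able to carry out hard computations [13, 14], but we know of no earlier undecidability result of this kind for cutting planes.

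The construction uses constraints that are slack at the solution of the relaxation and come into play when a binary variable equals 0 or 1. Through them, a cut on the first binary variable derives an upper bound on a continuous variable from bounds produced by the second, and conversely. A scaling makes the next bounds of a computation the only deep facets. Some of these bounds are slightly inclined. They hold both binary variables at 1/2 for as long as the computation runs.

Section 1 defines the methods and states the result. Section 2 encodes a counter machine by averages and minima, and section 3 builds the program. Sections 4 and 5 determine the solutions of its relaxations and their deep cuts. Section 6 completes the proof.

## 1 Methods based on deep cuts

### 1.1 Split polyhedra and depth

Write $x=(\xi,z)\in\mathbb R^2\times\mathbb R^{n-2}$ and consider a feasible program

$$\max\{c\cdot x\ ;\ x\in P,\ \xi\in\mathbb Z^2\},\tag{1}$$

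where $P$ is a polytope on which $0\le\xi_1,\xi_2\le1$. Distances are measured in an *absolute* norm, that is, a norm invariant under changes of sign of the coordinates. All ℓp norms are absolute.

**Definition (Split polyhedron)** For a polytope $P'\subset P$ and $(\pi,\pi_0)\in\mathbb Z^2\times\mathbb Z$, the set

$$Q=\operatorname{conv}\{x\in P'\ ;\ \pi\cdot\xi\le\pi_0\ \text{ or }\ \pi\cdot\xi\ge\pi_0+1\}$$

is a split polyhedron of $P'$. The one given by "$\xi_i\le0$ or $\xi_i\ge1$" is denoted by $Q_i$.

**Definition (Depth)** The depth of an inequality at a point $\bar x$ is the distance from $\bar x$ to the halfspace it defines. An inequality valid for $Q$ has depth at most $\operatorname{dist}(\bar x,Q)$. When $\bar x\notin Q$ this value is attained, and an inequality attaining it is a *deepest cut* of $Q$.

To *treat* $Q$ means to add either a deepest cut of $Q$, or finitely many inequalities valid for $Q$ of which a deepest cut is a positive combination. The second option includes the decomposition into facets of [7].

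### 1.2 Admissible runs

A run starts with $P_0=P$. At round $t$ it takes an optimal vertex $x_t$ of $P_t$, and stops if $x_t$ is feasible for (1). Otherwise it adds finitely many cuts to obtain $P_{t+1}$. Set

$$\Delta_t=\max_{i=1,2}\operatorname{dist}(x_t,Q_i),$$

where the split polyhedra are those of $P_t$.

**Definition (Admissible run)** Let $0<\theta\le1$. We distinguish three types of rounds.

- **(F)** One or more inequalities are added. Each defines a facet of some split polyhedron of $P_t$ and has depth at least $\theta\Delta_t$ at $x_t$.
- **(D)** One or more split polyhedra of $P_t$ are treated, each at distance at least $\theta\Delta_t$ from $x_t$.
- **(A)** $Q_i$ is treated for every $i$ such that $\xi_i$ is fractional at $x_t$.

A run is admissible if each of its rounds has type (F) or (D), or if all its rounds have type (A).

A round of type (D) is always possible. Examples are adding the deepest of all split cuts, and applying the decomposition of [7] to the variable with the deeper cut. In every admissible run,

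$$\operatorname{dist}(x_t,P_{t+1})\ge\theta\Delta_t.\tag{2}$$

### 1.3 The result

A *two-counter machine* has instructions $1,\dots,L$, the last of which is "halt". Every other instruction $l$ has one of two forms:

- increment a given counter and go to $l^+$;
- if a given counter is positive, decrement it and go to $l^+$; otherwise go to $l^0$.

On input $N\in\mathbb N$, the machine starts at instruction 1 with counters $(N,0)$.

**Theorem 1.1 (Simulation)** *For every two-counter machine there is an integer $n$ with the following property. For every absolute norm on $\mathbb R^n$ and every $\theta\in(0,1]$, there are a rational vector $c$ and rational polytopes $P(N)\subset\mathbb R^n$, computable from $N$ and with a fixed number of inequalities, such that the origin is the only feasible point of (1). Moreover, every admissible run on $P(N)$ behaves as follows.*

1. *If the machine does not halt on $N$, the run is infinite, $c\cdot x_t>1$ for all $t$, and $c\cdot x_t\to1$. Each relaxation has a unique optimum. Each cut added is both a facet and the unique deepest cut of $Q_1$ or $Q_2$.*
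2. *If the machine halts on $N$ after $H$ steps, the run stops at the origin or converges to it. However, $c\cdot x_t>1$ for all $t\le H$.*

**Corollary 1.2 (Undecidability)** *There is a dimension $n$ in which the following holds, for every absolute norm, every $\theta\in(0,1]$ and every method producing admissible runs.*

1. *On some feasible bounded program with two binary variables, the method converges to a wrong value.*
2. *It is undecidable whether the method reaches or converges to the optimal value of a given rational program (1).*
3. *On the programs where it does, no computable function of the encoding length bounds the number of rounds needed to bring the gap below 1.*

**Proof** There is a two-counter machine whose set of halting inputs is not recursive [15]. Apply Theorem 1.1 to it. The first two claims follow at once. A computable bound in the third claim would bound $H$, and hence decide halting. ∎

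## 2 Computing with averages and minima

Fix a machine. By prefixing an increment and a decrement, we may assume that it makes at least two steps before halting. A halted machine keeps its configuration forever.

Let $m=L+3$. Encode the configuration after $k$ steps by $d^k\in\mathbb Z^m$. Its first $L$ coordinates are the indicator vector of the current instruction, the next two are the counters, and $d^k_m=1$. Thus $d^k_L=1$ exactly when the machine has halted.

**Definition (Min-average)** An average is a rational linear form with nonnegative coefficients summing to 1. A min-average is the minimum of finitely many averages.

A min-average is nondecreasing and positively homogeneous. Its value lies between the smallest and the largest coordinate of its argument. The next proof removes subtractions by carrying a common offset, a device also used for value iteration in [1].

**Lemma 2.1** *There are a rational $\gamma\in(0,1)$ and a map $\Phi=(\Phi_0,\dots,\Phi_m)$ on $\mathbb R^{m+1}$, whose coordinates are min-averages, with the following property. For an input $N$, put*

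$$\nu=\frac1{N+1},\qquad U^0=(1,\,1+\nu d^0_1,\dots,1+\nu d^0_m),\qquad U^{k+1}=\Phi(U^k).$$

*Then for all $k\ge0$ and $1\le h\le m$,*

$$U^k\in[1,2]^{m+1},\qquad U^k_h-U^k_0=\nu\gamma^kd^k_h.\tag{3}$$

**Proof** For a test instruction $l$ whose counter is coordinate $\kappa(l)$, put $\mu_l(d)=\min(d_l,d_{\kappa(l)})$. On a configuration, this equals 1 if $l$ is the current instruction and its counter is positive, and 0 otherwise. One step of the machine is therefore

$$d\mapsto Ad+\sum_l\mu_l(d)E_l,\qquad E_l=e_{l^+}-e_{l^0}-e_{\kappa(l)},$$

where the integer matrix $A$ performs the step as though every test found zero. Define

$$\Psi_0=\sum_l\mu_l,\qquad \Psi_h(d)=(Ad)_h+\sum_l(1+E_{l,h})\,\mu_l(d)\quad(1\le h\le m).$$

Since $E_{l,h}\ge-1$, each of these functions is a minimum of finitely many linear forms. Also $\Psi_h(d^k)-\Psi_0(d^k)=d^{k+1}_h$. Set

$$\Phi_h(U)=\frac{U_0+\dots+U_m}{m+1}+\gamma\,\Psi_h(U_1-U_0,\dots,U_m-U_0)\quad(0\le h\le m).$$

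The coefficients of each linear piece sum to 1, and they are nonnegative for small $\gamma$. Both parts of (3) follow by induction. ∎

## 3 The mixed-integer program

Let $\rho>0$ be a small rational number, and put

$$R=2m+5,\qquad\sigma=\rho^R,\qquad W=\frac{10}{\gamma\sigma}.$$

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the machine, the norm and $\theta$. They do not depend on $\rho$, $N$ or the round. Quantities written $\Omega(\cdot)$ or $\Theta(\cdot)$ are positive. The proofs require $\rho$ to lie below finitely many such constants, and we fix it accordingly.

### 3.1 Registers and their bounds

There are four *banks* $(i,k)$, where $i\in\{1,2\}$ is the *side* and $k$ is read modulo 2. Throughout, $j=3-i$ denotes the other side. Bank $(i,k)$ has a continuous variable $v_{i,k}$ and $R$ continuous *registers* $u_{i,k,r}$.

Each index $r$ carries two min-averages:

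| index $r$ | name | $\varphi_{r,0}(U)$ | $\varphi_{r,1}(U)$ |
|---|---|---|---|
| $h+1$, for $0\le h\le m$ | memory, copy 0 | $\Phi_h(U)$ | $\Phi_h(U)$ |
| $m+h+2$, for $0\le h\le m$ | memory, copy 1 | $\Phi_h(U)$ | $\Phi_h(U)$ |
| $R-2$ | rising | $U_0$ | $U_m$ |
| $R-1$ | falling | $U_m$ | $U_0$ |
| $R$ | alarm | $U_0$ | $U_L$ |

For $e\in\{0,1\}$, let $w^e_{i,k}\in\mathbb R^{m+1}$ be copy $e$ of the memory of bank $(i,k)$.

For each integer $k\ge0$, the *bounds of generation $k$* are the inequalities

$$C(i,k,r):\qquad u_{i,k,r}\le b_{k,r}(\xi_i):=\sigma^{k+2}\big[(1-\xi_i)\varphi_{r,0}(U^k)+\xi_i\varphi_{r,1}(U^k)\big].$$

By (3),

$$\sigma^{k+2}\le b_{k,r}\le2\sigma^{k+2}\quad\text{on }[0,1].\tag{4}$$

Hence a bound of generation $k$ is strictly stronger than the bound of generation $k-2$ on the same register.

Each copy of the memory is bounded in generation $k$ by the constant vector $\sigma^{k+2}U^{k+1}$. Put $g_k=\nu\gamma^k\sigma^{k+2}$. The rising and falling bounds have slopes $g_k$ and $-g_k$ and agree at $1/2$. The alarm bound has slope $g_kd^k_L$.

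### 3.2 Constraints and objective

Let $B$ be the polytope defined by the bounds of generations 0 and 1 and by the following constraints, for all banks, all $r$ and $e=0,1$:

$$0\le\xi_1,\xi_2\le1,\qquad|\xi_1-\tfrac12|+|\xi_2-\tfrac12|\le\tfrac12+\rho,\tag{5}$$

$$u_{i,k,r}\ge-1,\qquad-1\le v_{i,k}\le\min(u_{i,k,R-2},\,u_{i,k,R-1}),\tag{6}$$

$$u_{i,k,r}\le\sigma\,\varphi_{r,e}(w^e_{j,k-1})+|\xi_i-e|.\tag{7}$$

Here $|\xi_i-e|$ stands for $\xi_i$ or $1-\xi_i$, so this is a finite linear system. We call (7) the *gates*. The other constraints keep every register in $[-1,2\sigma^2]$. Therefore:

$$\text{a gate with }|\xi_i-e|\ge2\sigma\text{ holds strictly whenever the constraints other than gates hold.}\tag{8}$$

Let $y$ be the vector of *scaled* variables $\rho^ru_{i,k,r}$ and $\rho\sigma v_{i,k}$. Introduce one more coordinate $\lambda$, place $B$ in the hyperplane $\lambda=1$, and define the pyramid

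$$P(N)=\operatorname{conv}(\{0\}\cup B).$$

It is described by $0\le\lambda\le1$ and the inequalities of $B$ with their constant terms multiplied by $\lambda$. We use the same homogenization when we regard $C(i,k,r)$ as a cut. The objective is

$$c\cdot x=\lambda+\sum u_{i,k,r}+W\sum v_{i,k}+W^2(u_{1,0,R}+u_{1,1,R}).$$

Finally, the actual continuous variables $z$ of the program are defined by

$$(y,\lambda)=Tz,$$

where $T$ is the invertible matrix with 2 on the diagonal and 1 elsewhere. Thus $n=4R+7$. The norm is measured in $(\xi,z)$. Since $T$ does not depend on $\rho$, distances agree up to constant factors with maximum-norm distances in $(\xi,y,\lambda)$.

Constraint (5) excludes the four corners of the unit square. A point of $P(N)$ with $\xi=0$ is therefore the origin. A point with some $\xi_i=1$ lies in $B$, so its other coordinate $\xi_j$ is fractional. Hence the origin is the only feasible point of (1).

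Constraint (5) also shows that, for any polytope contained in $P(N)$,

$$Q_2\subset\{x\ ;\ |\xi_1-\lambda/2|\le\rho\lambda\}.\tag{9}$$

**Remark** Once the two inequalities (9) are added, $\xi_1\le0$ is a split cut, and adding it leaves only the origin. These are the three cuts mentioned in the introduction. The inequalities (9) are not violated at points of $B$ with $\xi=(1/2,1/2)$.

## 4 The linear relaxations

**Definition (State)** Let $k\ge2$, $1\le r\le R$ and $\emptyset\ne I\subset\{1,2\}$. The state $(k,r,I)$ is the polytope $P'$ obtained from $P(N)$ by adding

- all $C(i,k',r')$ with $(k',r')$ lexicographically smaller than $(k,r)$;
- the bounds $C(i,k,r)$ with $i\notin I$.

It is a pyramid with apex 0, and we denote its base by $B'$. The state is *quiet* if all its alarm bounds on side 1 have slope zero.

The polytope $P(N)$ is the quiet state $(2,1,\{1,2\})$. The *current bound* of a register is the strongest one present. In state $(k,r,I)$, the current bounds in the banks $(i,k-1)$ have generation $k-1$. Those in the banks $(i,k)$ have generation $k$ or $k-2$.

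For $\xi$ satisfying (5), let $x(\xi)$ be the point with $\lambda=1$ in which each register equals its current bound and each $v$ equals its upper bound in (6). By (8), $x(\xi)\in B'$ whenever $\xi\in[2\sigma,1-2\sigma]^2$.

**Lemma 4.1**

1. *In a quiet state, $\bar x=x(1/2,1/2)$ is the unique optimum.*
2. *Suppose that the machine halts after $H$ steps and that $C(1,H,R)$ is the last bound added on side 1. Then every optimum has $\lambda=1$ and $\xi_1\ge1-2\sigma$.*

*In both cases the optimal value exceeds 1.*

**Proof** The point $x(1/2,1/2)$ has value above 1, so every optimum lies in $B'$. All weights of $u$ and $v$ are positive. A point of $B'$ with given $\xi$ thus has value at most

$$c\cdot x(\xi)=1+V_1(\xi_1)+V_2(\xi_2),$$

with equality only at $x(\xi)$. Here $V_i$ collects the terms of side $i$. Up to additive constants, these terms are as follows.

- The variable $v_{i,k-1}$ contributes $-Wg_{k-1}|\xi_i-\frac12|=-10g_{k-2}|\xi_i-\frac12|$.
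- The variable $v_{i,k}$ contributes a negative multiple of $|\xi_i-\frac12|$ if its rising and falling bounds have the same generation. Otherwise it contributes a linear term of slope $Wg_k\le g_{k-2}$.
- The sum of the registers contributes a linear term of slope at most $6g_{k-2}$ in absolute value.
- On side 1, the two alarm bounds also appear with weight $W^2$.

The first term outweighs the linear terms in the second and third items. So $V_2$ has its unique maximum at $1/2$, and so does $V_1$ in a quiet state. This proves the first claim.

In the second case, the banks of side 1 have generations $H-1$ and $H$, and the rising and falling slopes cancel in the sum of the registers. Every slope of $V_1$ is at least

$$W^2g_H-Wg_{H-1}-Wg_H\ge8Wg_{H-1}>0.$$

Comparison with $x(1-2\sigma,1/2)\in B'$ gives $\xi_1\ge1-2\sigma$. ∎

## 5 The split polyhedra of a quiet state

Fix a quiet state $(k,r,I)$ with optimum $\bar x$, and put

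$$\delta=\rho^r\sigma^k,\qquad\text{so that}\qquad\delta\le\rho^r\sigma^2\le\rho\sigma^2.$$

Call the registers $u_{i,k,r}$ with $i\in I$ *pending*. At every point $x(\xi)$,

$$\text{pending coordinates of }y\text{ lie in }[\delta,2\delta],\qquad\text{all others lie in }[0,2\rho\delta].\tag{10}$$

This follows from (4). A pending register has generation $k-2$ and scale $\rho^r$. Every other register of that generation has scale at most $\rho^{r+1}$. Registers of later generations, and the variables $v$, have scaled value at most $2\rho\sigma^{k+1}\le2\rho\delta$.

### 5.1 An inner description

The polyhedron $Q_i$ is the pyramid with apex 0 over

$$K_i=\operatorname{conv}\{x\in B'\ ;\ \xi_i\in\{0,1\}\}.$$

Both copies of the memory of bank $(j,k-1)$ have current bound $\beta:=\sigma^{k+1}U^k$. On the face $\xi_i=e$, the gate therefore gives

$$u_{i,k,r}\le\sigma\varphi_{r,e}(\beta)=b_{k,r}(e).\tag{11}$$

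Hence $C(i,k,r)$ is valid for $K_i$, and its homogenization is valid for $Q_i$.

**Lemma 5.1** *The polytope $K_i$ contains every point with $\lambda=1$ such that:*

- *(a) $|\xi_1-\frac12|\le\rho$ and $|\xi_2-\frac12|\le\rho$;*
- *(b) each register of side $j$ lies between $-1/4$ and its current bound;*
- *(c) each register of side $i$ lies in $[-1/4,0]$, except that a pending one may lie anywhere in $[-1/4,\,b_{k,r}(\xi_i)]$;*
- *(d) each $v$ is nonpositive and satisfies (6).*

**Proof** We write the point as $(1-\xi_i)x^0+\xi_ix^1$, where $x^e\in B'$ lies on the face $\xi_i=e$. Both points inherit all other coordinates, with two exceptions.

First, consider a memory register of side $j$ in copy $e$, with value $w$ and current bound $b\le2\sigma^2$. Give it the value $b$ in $x^e$. In $x^{1-e}$ give it the value that makes the combination equal to $w$. Both weights exceed $1/3$, so this value lies between $b-3(b+1/4)\ge-1$ and $b$.

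Second, if side $i$ has a pending register of value $u>0$, give it the value $u\,b_{k,r}(e)/b_{k,r}(\xi_i)$ in $x^e$. This lies in $[0,b_{k,r}(e)]$.

Each $x^e$ satisfies (5), (6) and the current bounds. By (8), only the gates of side $i$ with index $e$ remain to be checked. They read copy $e$ of the memories of side $j$, which are at their bounds, so their right-hand sides are positive. They thus hold for nonpositive registers. They hold for the pending register by the equality in (11). ∎

Let $\hat x^i$ be obtained from $\bar x$ by setting all registers of side $i$ and all variables $v$ to zero. Lemma 5.1 gives $\hat x^i\in K_i$.

### 5.2 Shallow splits

**Lemma 5.2** *Every split polyhedron other than the $Q_i$ with $i\in I$ is at distance $O(\rho\delta)$ from $\bar x$.*

**Proof** For $Q_i$ with $i\notin I$, use the point $\hat x^i$ and (10).

Now consider any split whose polyhedron misses $\bar x$. Then $(\pi_1+\pi_2)/2=\pi_0+1/2$, so $\|\pi\|_1$ is odd. If $\|\pi\|_1=1$, the polyhedron is $Q_1$ or $Q_2$. Otherwise $\|\pi\|_1\ge3$, and we set

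$$\xi^\pm=\left(\tfrac12,\tfrac12\right)\pm\frac{\operatorname{sign}(\pi)}{2\|\pi\|_1}\in\left[\tfrac13,\tfrac23\right]^2.$$

The points $x(\xi^\pm)$ lie in $B'$, one on each boundary of the split. Their midpoint therefore belongs to the split polyhedron. The current bounds are affine, so this midpoint differs from $\bar x$ only in the variables $v$. Apply (10). ∎

### 5.3 The deepest cut

For the rest of this section let $i\in I$, and let $f$ index the pending register of side $i$.

**Lemma 5.3** *The polyhedron $Q_i$ is full-dimensional. The inequality $C(i,k,r)$ defines one of its facets, is its unique deepest cut, and has depth $\Theta(\delta)$.*

**Proof** The inequality reads $\ell(x)\le0$, where

$$\ell(x)=y_f-\rho^r\big[(\lambda-\xi_i)b_{k,r}(0)+\xi_ib_{k,r}(1)\big].$$

By (4), $\rho^rb_{k,r}\le2\sigma^2\delta$, so $\ell(\bar x)=\Theta(\delta)$. In the variables $(\xi,z)$, the coefficients of $\ell$ on $\xi$ are $O(\delta)$, and those on $z$ lie in $[1/2,3]$. The depth $\tau$ of the inequality is thus $\Theta(\delta)$.

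Let $q$ be a unit vector maximizing $\ell$, and put $x^*=\bar x-\tau q$. Then $\ell(x^*)=0$. Since the norm is absolute, the $z$-coordinates of $q$ are nonnegative. Their sum is $\Theta(1)$, because $\ell(q)=\Theta(1)$.

All entries of $T$ are 1 or 2. Passing from $\bar x$ to $x^*$ therefore lowers $\lambda$ and *every* coordinate of $y$ by $\Theta(\delta)$, and moves $\xi$ by $O(\delta)$. In particular $0<\lambda^*<1$. The point $x'=x^*/\lambda^*$ satisfies

$$\lambda'=1,\qquad\xi'=\left(\tfrac12,\tfrac12\right)+O(\delta),\qquad y'=\bar y-\Theta(\delta)\ \text{ in each coordinate},$$

because the division changes $y$ only by $O(\delta^2)$.

We check that $x'$ satisfies all inequalities of Lemma 5.1 strictly, except for $C(i,k,r)$, which is tight.

- Condition (a) holds because $\delta\le\rho\sigma^2$.
- Every register has absolute value $O(\delta/\sigma)$, and so exceeds $-1/4$.
- By (10), the scaled current bounds have slopes $O(\delta)$, so they change by $O(\delta^2)$ between $\bar x$ and $x'$. This gives (b).
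- The registers of side $i$ other than $f$ have scaled value at most $2\rho\delta-\Theta(\delta)<0$. This gives (c).
- Each $v$ equals $-\Theta(\delta/(\rho\sigma))$. It is negative, larger than $-1$, and smaller than every register. This gives (d).

Near $x^*$, the polyhedron $Q_i$ thus coincides with the halfspace $\ell\le0$. It is full-dimensional, $x^*$ lies in the relative interior of the facet $\ell=0$, and $\operatorname{dist}(\bar x,Q_i)=\tau$. Any valid inequality of depth $\tau$ is tight at $x^*$, and so defines this facet. ∎

Lemmas 5.2 and 5.3 show that $\Delta_t=\Theta(\delta)$ whenever $P_t$ is the present state. We write $\Delta$ for this value.

### 5.4 The other facets

**Lemma 5.4** *Up to a positive factor, $C(i,k,r)$ is the only facet-defining inequality of $Q_i$ with depth at least $\theta\Delta$.*

**Proof** The base facet $\lambda\le1$ is not violated by $\bar x$. Any inequality as in the statement is therefore the homogenization of a facet-defining inequality

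$$a\cdot(\xi,y)\le a_0\tag{12}$$

of $K_i$. Normalize it by $\|a\|_\infty=1$. Its violation at $\bar x$ is then $\Omega(\delta)$. Let $\alpha_g$ denote its coefficient on the unscaled register $u_g$.

*Estimates of the coefficients.* Inequality (12) holds at $\hat x^i$. By (10), its left-hand side increases by $a_f\bar y_f+O(\rho\delta)$ from $\hat x^i$ to $\bar x$. It follows that $a_f=\Omega(1)$, and that the slack of (12) at $\hat x^i$ is $O(\delta)$.

By Lemma 5.1, any memory register $g$ of side $j$ can be lowered from its positive value in $\hat x^i$ to $-1/4$ without leaving $K_i$. Hence

$$\alpha_f=\Omega(\rho^r),\qquad\alpha_g\ge-O(\delta)\quad\text{for every memory register }g\text{ of side }j.\tag{13}$$

*Points where (12) is tight.* Let $x\in B'$ have $\xi_i=e\in\{0,1\}$ and satisfy (12) with equality. We claim that $u_f=b_{k,r}(e)$. Suppose not; by (11), $u_f<b_{k,r}(e)$.

Put $w=w^e_{j,k-1}$ and $S=\{h\ ;\ w_h<\beta_h\}$. Let $\eta>0$ be the smallest positive coefficient among all averages in the table of section 3.1. For small $\varepsilon>0$, increase $w_h$ by $\varepsilon$ for each $h\in S$, and increase $u_f$ by $\sigma\eta\varepsilon$. The new point is still in $B'$, for the following reasons.

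- The current bounds of the modified registers were slack.
- By (5) and (8), the gates of side $j$ hold, as do the gates of side $i$ with index $1-e$.
- No right-hand side in (6) or (7) decreases.
- Consider an average $\psi$ defining $\varphi_{r,e}$ for which the gate of $u_f$ is tight. Then $\sigma\psi(w)=u_f<\sigma\varphi_{r,e}(\beta)\le\sigma\psi(\beta)$. So $\psi$ has a positive coefficient on some $h\in S$, and $\sigma\psi(w)$ increases by at least $\sigma\eta\varepsilon$.

The new point still has $\xi_i=e$, so it lies in $K_i$. By (13) and $\delta\le\rho^r\sigma^2$, the left-hand side of (12) has increased by at least

$$\varepsilon\big(\Omega(\rho^r\sigma)-O(\rho^r\sigma^2)\big)>0.$$

This contradicts the validity of (12), and the claim follows.

Every vertex of $K_i$ has $\xi_i\in\{0,1\}$. By the claim, the facet defined by (12) is contained in the facet defined by $C(i,k,r)$. Since $K_i$ is full-dimensional in the hyperplane $\lambda=1$, the two inequalities agree up to a positive factor. ∎

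## 6 Proof of Theorem 1.1

### 6.1 While the machine runs

Consider a round that starts in a quiet state $(k,r,I)$. By Lemma 5.2 and $\Delta=\Theta(\delta)$, only the polyhedra $Q_i$ with $i\in I$ can be used in a round of type (F) or (D).

In type (F), Lemma 5.4 shows that the cut taken from $Q_i$ is $C(i,k,r)$. In type (D), Lemma 5.3 shows that the deepest cut is $C(i,k,r)$. Decomposing it gives nothing new: each term of a positive combination must be tight on the whole facet, and is therefore a multiple of this inequality.

The round thus adds $C(i,k,r)$ for the indices $i$ in a nonempty subset of $I$, and nothing else. The result is again a state. After at most two rounds, the pair $(k,r)$ is replaced by its lexicographic successor, provided the states remain quiet.

A round of type (A) starting with $I=\{1,2\}$ adds both bounds, by Lemma 5.3. It leads to the next pair, again with $I=\{1,2\}$. So runs of type (A) also proceed through the states.

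If the machine does not halt, all states are quiet. By Lemma 4.1, the unique optimum always has $\xi=(1/2,1/2)$ and value above 1. The run is infinite and $k\to\infty$. By (4), all coordinates $u$ and $v$ of $x_t$ tend to zero, so $c\cdot x_t\to1$. This proves part 1.

### 6.2 After the machine halts

Suppose that the machine halts after $H\ge2$ steps. The states remain quiet until $C(1,H,R)$ is added, which takes at least $(H-1)R\ge H$ rounds. Let $P_s$ be the first state containing this bound. By Lemma 4.1, $c\cdot x_t>1$ for $t\le s$, and $x_s$ has $\lambda=1$ and $\xi_1\ge1-2\sigma$.

Constraint (5) gives $|\xi_2-\frac12|\le\rho+2\sigma$ at $x_s$, so the run continues. By (9), $\Delta_s=\Omega(1)$.

Every point of $P(N)$ with $\xi_1=1$ has $\lambda=1$ and $|\xi_2-\frac12|\le\rho$, and $y=O(\rho)$ throughout $P(N)$. All these points are therefore within distance $O(\rho)<\theta\Delta_s$ of $x_s$. By (2), none of them belongs to $P_{s+1}$.

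For $t>s$ we thus have $Q_1\subset\{\xi_1=0\}$. Together with (9), this shows that $x_t$ satisfies

$$\xi_1\le O(\Delta_t),\qquad(\tfrac12-\rho)\lambda-\xi_1\le O(\Delta_t),$$

and hence $\lambda=O(\Delta_t)$.

If the run stops, it stops at the only feasible point, the origin. Otherwise (2) gives $\|x_{t'}-x_t\|\ge\theta\Delta_t$ for all $t'>t$. Since $P(N)$ is compact, $\Delta_t\to0$. Thus $\lambda\to0$, which in the pyramid means $x_t\to0$. This proves part 2. ∎

## Conclusion

Requiring every cut to be facet-defining and within a fixed factor of the best depth rules out convergence on some programs with two binary variables. Using deepest cuts, or their decompositions, does not help. No algorithm can recognize the programs on which these methods converge, even in a fixed dimension. Since a finite lift-and-project algorithm exists [3], the obstruction lies in the selection criteria.

The theorem concerns exact arithmetic, and its programs have widely separated scales. It does not cover other selection rules, such as a fixed priority among the variables regardless of depth, or tableau cuts that are neither facet-defining nor deepest. The construction also uses an objective with zero coefficients on the binary variables. Whether deep cuts can stall for an open set of objectives is left open.
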